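\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{Nash Equilibrium Seeking in Monotone Games\\ with Corrupted Gossip Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact corruption threshold is determined for gossip-based Nash equilibrium seeking over a digraph. The players have convex costs and act in compact intervals. At each iteration one arc is drawn independently from a fixed distribution and carries a one-way message. An adversary, who sees the whole state but not the future random draws, may replace any message. Let $c$ be the minimum directed cut of the arc probabilities. We give an algorithm with a fixed number of real registers that converges almost surely to the equilibrium whenever the game map is continuous and strictly monotone and the corrupted iterations have upper density below $c/2$. At density $c/2$, no algorithm without pre-shared secrets can do so, even for strongly monotone quadratic games. A second algorithm is tuned to any prescribed margin below $c/2$, and uses packets of $O(\log k)$ bits at iteration $k$ and linearly growing memory. It converges for monotone Lipschitz game maps, and at a linear rate for strongly monotone Lipschitz maps with known constants. Both algorithms use flows computed from the network; under uniform gossip these can be learned with one extra bit per message. Finally, we find the threshold for graphical games in which every player has an interfering neighbor.
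\end{abstract}

\section{Introduction}
In a networked game, a player often cannot observe the actions on which its cost depends. To reach a Nash equilibrium (NE), it estimates them from the messages of its neighbors. Salehisadaghiani and Pavel \cite{SP} consider a particularly weak form of communication, in which one random player at a time receives one message over a strongly connected digraph. Their main theorem states that averaging the estimates and taking projected gradient steps gives almost sure (a.s.) convergence to the NE, if the game map is strictly monotone and Lipschitz.

That theorem needs the messages to be correct. An arbitrarily small positive fraction of false messages can keep the algorithm away from the NE (Section~\ref{sec:ex}). We ask how large a fraction can be tolerated, with exact convergence, when an adversary chooses the links, the times and the contents. The adversary may control some links forever, or all links during arbitrarily long bursts. Filtering each link separately, or over a fixed horizon, is therefore not enough.

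\emph{Literature review.} Gossip algorithms for games on undirected graphs appear in \cite{KNS,SP0}. Since \cite{SP}, linear rates have been proved for strongly monotone games over fixed and time-varying digraphs \cite{BG,NNN} and with sparse estimates \cite{END}. Rates for merely monotone games over undirected graphs are given in \cite{TN}, and intermittent communication is treated in \cite{ZYS}. These works assume that delivered messages are correct. The closest work on false messages in games is by Gadjov and Pavel \cite{GP}. They filter the messages of a fixed set of adversarial players, using direct observations and a robustness condition on the graphs. In our model the players follow the algorithm, but no link is trusted and no other player's action is observed. Neither model contains the other.

A limit of half a cut is familiar from Byzantine agreement \cite{Dolev} and network error correction \cite{YC}, and our converse uses the simulation argument of that literature. In interactive coding, Braverman and Rao \cite{BR} tolerate any error fraction below $1/4$ for two parties, which agrees with our threshold for two players under uniform gossip. For networks, Hoza and Schulman \cite{HS} determine the tolerable fraction up to constant factors in a synchronous model. An asynchronous undirected model is studied in \cite{CGH}.

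\emph{Contributions.} Let $c$ be the minimum directed cut of the activation probabilities and $\eta$ the upper density of corrupted iterations. The setting of \cite{SP} is $c>0$ with no corruption. We prove a.s. convergence under the condition $c>2\eta$, for an adversary who cannot foresee random draws, and we need only continuity of the strictly monotone game map (Theorem~\ref{th:main}). Without pre-shared secrets, no algorithm has a larger threshold (Theorem~\ref{th:conv}). At any prescribed margin below the threshold we obtain a linear rate for strongly monotone Lipschitz maps with known constants, and convergence for merely monotone Lipschitz maps, with packets of logarithmic size (Theorem~\ref{th:rate}). To our knowledge, these are the first NE seeking results with an optimal tolerance to arbitrarily placed corruptions.

The main device is to accept messages at random, with probabilities given by a flow, and to copy them. A corruption then destroys on average at most one genuine delivery, although a relay stores only one packet for each source and destination. This conservation law is of the kind used for the voter model \cite{HL}. We combine it with known tools: the Robbins--Monro quantile update \cite{RM}, backtracking and fingerprinting from noisy computation and interactive coding \cite{FRPU,Sch,RS}, shrinking quantizers \cite{BL} and iterative regularization \cite{BP}.

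The robustness has a price. The first algorithm sends up to $N(N-1)$ numbers per message, where \cite{SP} sends $N$, and its steps decay quickly. The second has growing memory and large constants. We do not improve the known rates for uncorrupted networks.

Section~\ref{sec:prob} gives the model. Sections~\ref{sec:alg} and~\ref{sec:conv} present the first algorithm and the threshold. Sections~\ref{sec:back} and~\ref{sec:rate} present the second algorithm and its rate. Partial interference and unknown digraphs are treated in Sections~\ref{sec:partial} and~\ref{sec:unknown}. Examples and conclusions follow.

\section{Problem Statement: Game With Corrupted Communication}\label{sec:prob}
Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R$ and has cost $J_i:\Omega\to\mathbb R$, where $\Omega=\prod_i\Omega_i$. It knows $J_i$ and $\Omega$. Norms are Euclidean, and $T_X$ is the projection onto $X$.

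\begin{definition}
A profile $x^*\in\Omega$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$ for every $i$.
\end{definition}

\begin{assumption}\label{a:convex}
Each $\Omega_i$ is a nonempty compact interval, and $J_i$ is convex and differentiable in $x_i$. The game map $F=[\nabla_{x_i}J_i]_{i\in V}$ is continuous on $\Omega$.
\end{assumption}

Under this assumption an NE exists, and $x^*$ is an NE if and only if $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$ \cite{FP}.

\begin{assumption}\label{a:strict}
$(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.
\end{assumption}

Then the NE is unique and
\begin{equation}\label{eq:vs}
F(x)^T(x-x^*)>0\qquad\text{for all }x\in\Omega\setminus\{x^*\}.
\end{equation}

Communication takes place over a digraph $G_C(V,E_C)$ without loops. At iteration $k=0,1,\dots$, an arc $(j_k,i_k)$ is drawn, equal to $(j,i)\in E_C$ with probability $p_{ji}>0$. Player $i_k$ is then \emph{active} and receives one message from $j_k$. The model of \cite{SP} is \emph{uniform gossip}, $p_{ji}=1/(N\deg^{\rm in}(i))$. Define
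\begin{equation}\label{eq:cut}
p(S)=\sum_{j\notin S,\ i\in S}p_{ji},\qquad p_i=p(\{i\}),\qquad c=\min_{\emptyset\ne S\subsetneq V}p(S).
\end{equation}

\begin{assumption}\label{a:graph}
$c>0$; equivalently, $G_C$ is strongly connected.
\end{assumption}

The active player also draws $U_k$, uniform on $[0,1)$ and independent of the arc. An adversary may then replace the message by anything. We write $\chi_k=1$ if it does so and $\chi_k=0$ otherwise. The receiver knows the arc but not $\chi_k$. Let $\mathcal M_k$ be the sigma-field of everything that precedes iteration $k$, including the adversary's choices.

\begin{assumption}\label{a:adv}
The adversary may use the costs, the whole history, $(j_k,i_k,U_k)$ and its own randomness. Each random draw of the schedule or of a player is independent of everything before it. In particular, $(j_k,i_k,U_k)$ is independent of $\mathcal M_k$.
\end{assumption}

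For an interval $I$ of iterations let $\chi(I)=\sum_{t\in I}\chi_t$. The \emph{corruption density} is the random variable
\[
\eta=\limsup_{k\to\infty}\frac{\chi([0,k))}{k}.
\]
There is no separate bound for any link or for the length of a burst. We want the actions to converge to the exact NE for $\eta$ as large as possible.

\section{Asynchronous Gossip-based Algorithm With Flow Relaying}\label{sec:alg}
By the max-flow min-cut theorem, for every ordered pair $(l,d)$ of distinct players there is a flow $f^{ld}$ of value $c$ from the source $l$ to the destination $d$:
\begin{equation}\label{eq:flow}
0\le f^{ld}_{ji}\le p_{ji},\qquad
\sum_i f^{ld}_{vi}-\sum_j f^{ld}_{jv}=
\begin{cases}c,&v=l,\\-c,&v=d,\\0,&\text{otherwise.}\end{cases}
\end{equation}
We take it to be a sum of flows on simple paths, so that nothing enters $l$ or leaves $d$. Player $i$ needs only the ratios $f^{ld}_{ji}/p_{ji}$ on its incoming arcs. Section~\ref{sec:unknown} shows how to learn them under uniform gossip.

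Let $\nu_k(i)=1+|\{t<k:i_t=i\}|$. The step sizes depend only on this local counter:
\begin{equation}\label{eq:steps}
\alpha_{k,i}=\frac1{\nu\ln(\nu+1)},\qquad
\beta_{k,i}=\frac1{\nu\sqrt{\ln(\nu+1)}},\qquad \nu=\nu_k(i).
\end{equation}

\medskip\noindent\textbf{Algorithm 1.}

\noindent 1- \textbf{\emph{Initialization Step:}} Player $i$ holds an estimate $\tilde x^i\in\Omega$, whose entry $\tilde x^i_i=x_i$ is its action. For each pair $(l,d)$ with $d\ne i$, it also holds a register $y_i^{ld}$, whose content we call a \emph{packet}. A source always keeps $y_l^{ld}=x_l$. All other initial values are arbitrary.

\noindent 2- \textbf{\emph{Gossiping Step:}} Player $j=j_k$ sends its registers to $i=i_k$. The pair $(l,d)$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
U_k<f^{ld}_{ji}/p_{ji}.
\end{equation}
For each accepted pair let $y$ be the received packet, read as $0$ if it is malformed. If $i\ne d$, player $i$ sets $y_i^{ld}\leftarrow y$. If $i=d$, we say that $y$ is \emph{delivered}, and the player sets
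\begin{equation}\label{eq:sign}
\tilde x^d_l\leftarrow T_{\Omega_l}\big[\tilde x^d_l+\beta_{k,d}\sgn(y-\tilde x^d_l)\big].
\end{equation}

\noindent 3- \textbf{\emph{Local Step:}} Let $\hat x^i(k)$ be the estimate of $i=i_k$ after these updates. Then
\begin{equation}\label{eq:grad}
x_i(k+1)=T_{\Omega_i}\big[x_i(k)-\alpha_{k,i}F_i(\hat x^i(k))\big].
\end{equation}
The other players keep their states.

\medskip
The algorithm does not use $\eta$. Two features of the design matter.
\begin{enumerate}
\item \textbf{Relaying.} Copying is a row stochastic operation that is not column stochastic, so a false packet can multiply. By \eqref{eq:flow} and \eqref{eq:accept}, each relay register is on average read as often as it is overwritten. This restores column stochasticity in expectation at the relays.
\item \textbf{Step sizes.} A burst at time $k$ may last for a time proportional to $k$. Since $k\beta_{k,i}\to0$, it moves an estimate very little. Since $\alpha_{k,i}/\beta_{k,i}\to0$, the estimates can still follow the actions.
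\end{enumerate}

\section{Convergence For Diminishing Step Sizes and the Threshold}\label{sec:conv}
We first count the deliveries that the adversary has not touched. We then prove convergence of the estimates, convergence of the actions, and the converse.

Fix a pair $(l,d)$ and an interval $I$. Define marks $g_v\in\{0,1\}$ as follows. Always $g_l=1$ and $g_d=0$. The other marks are $0$ at the start of $I$. If the pair is accepted at $t\in I$ and $i_t\ne d$, set $g_{i_t}\leftarrow(1-\chi_t)g_{j_t}$. A delivery at $t\in I$ is \emph{genuine for $I$} if $(1-\chi_t)g_{j_t}=1$. By induction, such a delivery is an unaltered copy of a packet that the source sent at an iteration in $I$.

Let $\Del^{ld}(I)$ be the number of deliveries in $I$, and $\Gen^{ld}(I)$ the number that are genuine for $I$. Both are functions of the variables $(j_t,i_t,U_t,\chi_t)$ alone.

\begin{lemma}\label{l:relay}
Let Assumptions~\ref{a:graph} and~\ref{a:adv} hold and let $I=[k,k+n)$. Let $\xi(I)$ be the least nonnegative number such that, for all pairs $(l,d)$ and all intervals $I'\subseteq I$,
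\begin{equation}\label{eq:counts}
\Gen^{ld}(I')\ge c|I'|-\chi(I')-N-\xi(I),\qquad
\Del^{ld}(I')\le c|I'|+\xi(I).
\end{equation}
Then $\xi(I)\le n$, and for every $z>0$,
\begin{equation}\label{eq:tail}
\mathbb P(\xi(I)>z\mid\mathcal M_k)\le 2N^2n^2e^{-z^2/(2n)}.
\end{equation}
\end{lemma}

\begin{proof}
The bound $\xi(I)\le n$ follows from $c\le1$. Fix a pair and $I'$. Let $X_t=g_{j_t}-g_{i_t}$ if the pair is accepted at $t$, and $X_t=0$ otherwise, with the marks taken before the update. These marks are $\mathcal M_t$-measurable. The arc $(j,i)$ is drawn and accepted with conditional probability $f_{ji}^{ld}$. Hence, by \eqref{eq:flow},
\begin{equation}\label{eq:conserve}
\mathbb E[X_t\mid\mathcal M_t]=\sum_{(j,i)}f^{ld}_{ji}(g_j-g_i)=c(g_l-g_d)=c.
\end{equation}
Consider the number of genuine deliveries so far plus $\sum_{v\ne l,d}g_v$. It starts at $0$ and changes by at least $X_t-\chi_t$ at iteration $t$. Therefore
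\[
\Gen^{ld}(I')\ge\sum_{t\in I'}X_t-\chi(I')-N .
\]
Since $|X_t|\le1$, the Azuma--Hoeffding inequality bounds the conditional probability of $\sum_{t\in I'}X_t<c|I'|-z$ by $e^{-z^2/(2n)}$. A delivery has conditional probability $c$ at each iteration, so the same bound holds for $\Del^{ld}(I')>c|I'|+z$. A union bound over the pairs and subintervals gives \eqref{eq:tail}.
\end{proof}

By \eqref{eq:counts}, the excess of genuine deliveries over the others satisfies
\begin{equation}\label{eq:excess}
2\,\Gen^{ld}(I')-\Del^{ld}(I')\ge c|I'|-2\chi(I')-2N-3\xi(I).
\end{equation}
We also use an elementary fact.

\begin{lemma}\label{l:seq}
Let $e_s\ge0$ and $e_{s+1}-e_s\to0$. Suppose that for each $\epsilon>0$ there is $\gamma>0$ such that, for all large $s$, $e_s\ge\epsilon$ implies $e_{s+1}\le e_s-\gamma/s$. Then $e_s\to0$.
\end{lemma}

\begin{proof}
Since $\sum1/s=\infty$, we have $e_s<\epsilon$ infinitely often. For large $s$ the sequence can increase only from below $\epsilon$, and by less than $\epsilon$. So it eventually stays below $2\epsilon$.
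\end{proof}

\begin{theorem}\label{th:est}
Under Assumptions~\ref{a:convex}, \ref{a:graph} and~\ref{a:adv}, Algorithm 1 satisfies $\tilde x^d(k)-x(k)\to0$ for all $d\in V$, a.s. on the event $\{\eta<c/2\}$.
\end{theorem}

\begin{proof}
Almost surely, $\nu_k(i)/k\to p_i>0$ for all $i$. By \eqref{eq:tail} with $z=n^{2/3}$ and the Borel--Cantelli lemma, a.s.\ $\xi([R^s,R^{s+1}))=o(R^s)$ for every integer $R\ge2$. Fix such an outcome with $\eta<c/2$, and choose an integer $R$ for which
\[
\Gamma=(c-2\eta)\ln R-2\eta>0.
\]
Write $k=R^s$ and $I_s=[k,Rk)$, and let $s\to\infty$. From \eqref{eq:steps},
\begin{equation}\label{eq:sums}
\sum_{t\in I_s,\ i_t=i}\alpha_{t,i}=\frac{1+o(1)}s,\qquad
\beta_{t,d}=\frac{1+o(1)}{p_d\,t\sqrt{s\ln R}}\quad\text{uniformly in }t\in I_s.
\end{equation}
As $F$ is bounded, during $I_s$ each action moves by $O(1/s)$ and each estimate by $O(s^{-1/2})$.

Fix $l\ne d$. Put $\sigma_t=1$ if $(l,d)$ has a delivery at $t$ that is genuine for $I_s$, $\sigma_t=-1$ for any other delivery, and $\sigma_t=0$ if there is none. By \eqref{eq:excess}, uniformly for $k\le t\le Rk$,
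\[
B(t):=\sum_{k\le t'<t}\sigma_{t'}\ge c(t-k)-2\eta t-o(k).
\]
Summation by parts gives
\begin{align*}
\sum_{t\in I_s}\frac{\sigma_t}t
&=\frac{B(Rk)}{Rk-1}+\sum_{t=k+1}^{Rk-1}\frac{B(t)}{t(t-1)}\\
&\ge c\Big(1-\frac1R\Big)-2\eta+\int_1^R\frac{c(z-1)-2\eta z}{z^2}\,dz-o(1)=\Gamma-o(1).
\end{align*}
With \eqref{eq:sums}, this yields $\sum_{t\in I_s}\beta_{t,d}\sigma_t\ge\gamma s^{-1/2}$ for some $\gamma>0$ and all large $s$.

Let $e_s=|\tilde x_l^d(k)-x_l(k)|$ and fix $\epsilon>0$. Suppose that $s$ is large and $\tilde x^d_l(k)\ge x_l(k)+\epsilon$. Throughout $I_s$, the estimate then exceeds by at least $\epsilon/2$ every value that $x_l$ takes in $I_s$. Each genuine delivery lowers the estimate by exactly $\beta_{t,d}$, and any other delivery raises it by at most $\beta_{t,d}$. Thus
\[
e_{s+1}\le e_s-\gamma s^{-1/2}+O(1/s).
\]
The case of the opposite sign is symmetric. Lemma~\ref{l:seq} gives $e_s\to0$. The motion within $I_s$ also tends to zero, which proves the claim.
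\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a:convex}--\ref{a:adv}, the actions $x(k)$ of Algorithm 1 converge to the NE $x^*$, a.s. on the event $\{\eta<c/2\}$.
\end{theorem}

\begin{proof}
Keep the outcome and the notation of the preceding proof. By Theorem~\ref{th:est} and uniform continuity, $F_i(\hat x^i(t))=F_i(x(k))+o(1)$ uniformly over $t\in I_s$, where $i=i_t$. Also $x(t)=x(k)+o(1)$. The projection in \eqref{eq:grad} is nonexpansive, so
\[
|x_i(t+1)-x_i^*|^2\le|x_i(t)-x_i^*|^2-2\alpha_{t,i}\big[F_i(x(k))(x_i(k)-x_i^*)-o(1)\big].
\]
Summing over $I_s$ and using \eqref{eq:sums},
\[
\|x(Rk)-x^*\|^2\le\|x(k)-x^*\|^2-\frac2s\big[F(x(k))^T(x(k)-x^*)-o(1)\big].
\]
By \eqref{eq:vs} and compactness, $F(x)^T(x-x^*)$ is bounded away from zero on $\{x\in\Omega:\|x-x^*\|^2\ge\epsilon\}$. Apply Lemma~\ref{l:seq} to $\|x(R^s)-x^*\|^2$, and recall that the motion within $I_s$ tends to zero.
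\end{proof}

The next result applies to every distributed algorithm on the given schedule. Messages and memory may be unbounded. The players may know the network, the iteration number and all past activations. We require only that a player's messages and actions be measurable functions of these data, of $\Omega$, of its own cost, of the messages it has received and of its private randomness. Private randomness is independent across players, so there are no pre-shared secrets.

\begin{theorem}\label{th:conv}
For every network and every such algorithm there are a strongly monotone quadratic game on $[-1,1]^N$ and an adversary satisfying Assumption~\ref{a:adv}, with $\eta\le c/2$ a.s., for which $x(k)$ fails to converge to the NE with probability at least $1/2$.
\end{theorem}

\begin{proof}
Choose $S$ attaining the minimum in \eqref{eq:cut}, and players $d\in S$ and $l\notin S$. For $\theta\in\{-1,1\}$ consider
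\begin{equation}\label{eq:game}
J_l=\tfrac12(x_l-\theta)^2,\qquad J_d=\tfrac12(x_d-x_l)^2,\qquad J_i=\tfrac12x_i^2\quad(i\ne l,d).
\end{equation}
The game map is $\frac12$-strongly monotone, and $x^*_d=\theta$.

On a common schedule, run one copy of the players in $S$ and two copies $C_1,C_{-1}$ of the players outside $S$. Copy $C_\theta$ uses the parameter $\theta$, and all private randomness is independent. Messages leaving $S$ go to both copies. A message entering $S$ at iteration $k$ is taken from $C_{b_k}$, where the $b_k$ are independent fair signs.

For either $\theta$, the players in $S$ and $C_\theta$ form an execution of the algorithm on game \eqref{eq:game}. Its adversary simulates $C_{-\theta}$ and replaces a message when it enters $S$ and $b_k=-\theta$. These iterations have density $c/2$ a.s. The sequence $x_d(k)$ is the same in both executions. The events $\{x_d(k)\to1\}$ and $\{x_d(k)\to-1\}$ are disjoint, so one of them has probability at most $1/2$.
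\end{proof}

\section{Asynchronous Gossip-based Algorithm With Backtracking}\label{sec:back}
Algorithm 1 survives long bursts by moving slowly. To move quickly, the players must be able to undo the effect of a burst. We let them simulate a synchronous method and retract its steps when necessary.

\begin{definition}
A \emph{synchronous scheme} uses an alphabet of $Q<\infty$ letters. In round $r\ge1$, player $l$ announces a letter $w_l(r)$. This letter is a deterministic function of $J_l$ and of the letters of the other players in earlier rounds, and is defined for all values of those letters. The action $x_l^{(r)}\in\Omega_l$, $r\ge0$, is a function of $w_l(1),\dots,w_l(r)$.
\end{definition}

Fix a scheme and a margin $\delta>0$. Choose a positive integer $n$ with
\begin{equation}\label{eq:n}
4N+8+6\sqrt{6n\ln(Nn)}\le\delta n,\qquad\text{and put }M=3n.
\end{equation}
Identify the letters with $0,\dots,Q-1$. For a prime $P>Q$ and $\zeta\in\mathbb F_P$, the \emph{fingerprint} of a word $u$ of length $|u|$ is $\sum_{t=1}^{|u|}u[t]\zeta^t\in\mathbb F_P$.

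\medskip\noindent\textbf{Algorithm 2.}

\noindent 1- \textbf{\emph{Initialization Step:}} For each $j\ne l$, player $l$ holds a word $u^l_j$, which estimates the word of player $j$. It also holds a list of the last $n$ length reports delivered from $j$. Both are initially empty. Its own word $h_l$ and its packets are defined from these data.
\begin{itemize}
\item The word $h_l$ has length $M+\min_{j\ne l}|u^l_j|$. Write a position as $t=(r-1)M+b$ with $1\le b\le M$. Then $h_l[t]$ is the letter that the scheme prescribes to $l$ in round $r$ if, for all $r'<r$, player $j$ announced $u_j^l[(r'-1)M+b]$ in round $r'$. In other words, $M$ copies of the scheme are interleaved.
\item After $\nu\ge0$ activations, player $l$ takes the least prime $P>Q+(\nu+M)^3$ and draws a fresh uniform $\zeta\in\mathbb F_P$. Its packet $y_l^{ld}$ contains $P$, $\zeta$ and the length report $|u_d^l|$. For each integer $0\le t<|h_l|$ within distance $n$ of a stored report from $d$, it also contains the \emph{entry}
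\[
\big(t,\ \text{fingerprint of }h_l[1..t],\ h_l[t+1]\big).
\]
\end{itemize}

\noindent 2- \textbf{\emph{Gossiping Step:}} Packets are relayed by rule \eqref{eq:accept}, as before. When a packet of $(l,d)$ is delivered, $d$ stores its report. If it has an entry whose length and fingerprint match $u^d_l$, then $d$ appends the letter of the first such entry to $u_l^d$. Otherwise $d$ deletes the last letter of $u^d_l$, if there is one. A malformed packet is read as the report $0$ with no entries.

\noindent 3- \textbf{\emph{Local Step:}} The active player $i$ updates $h_i$ and then rebuilds its packets. It sets $r_i=\lfloor|h_i|/(2M)\rfloor$ and plays the action that the scheme assigns to the letters $h_i[M],h_i[2M],\dots,h_i[r_iM]$.

\medskip
A packet has at most $n(2n+1)$ entries. Hence every packet that a player composes up to iteration $k$ has $O(\log k)$ bits, with a constant depending on $N$, $n$ and $Q$. A message consists of at most $N(N-1)$ packets. The words have length at most $k+M$ at the start of iteration $k$, and each changes by at most one letter per iteration.

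\section{Convergence Rate of the Algorithm With Backtracking}\label{sec:rate}
From now on, $w_l(r)$ and $x^{(r)}$ refer to the error-free synchronous run of the scheme. Let $W_l$ be the infinite word obtained by repeating each of $w_l(1),w_l(2),\dots$ exactly $M$ times. For $u=h_l$ or $u=u_l^d$, let $a(u)$ be the length of the longest common prefix of $u$ and $W_l$. Define the \emph{score}
\[
\phi(u)=2a(u)-|u|,\qquad \Phi=\min_{l\ne d}\phi(u^d_l).
\]
The score is the length of the correct prefix minus the number of letters after it.

\begin{lemma}\label{l:score}
The following hold.
\begin{enumerate}
\item[i)] A delivery changes $\phi(u^d_l)$ by at most $1$. Hence $\Phi$ changes by at most $1$ per iteration.
\item[ii)] $\phi(h_l)\ge\Phi+M$ for all $l$ at all times.
\item[iii)] Let $u,h$ be words with $\phi(u)<\phi(h)$, both scored against $W_l$. If $u$ is a prefix of $W_l$, then it is a proper prefix of $h$, and appending $h[|u|+1]$ raises its score by $1$. Otherwise $u$ is not a prefix of $h$, and deleting its last letter raises its score by $1$.
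\end{enumerate}
\end{lemma}

\begin{proof}
i) Appending a letter either raises both $a(u)$ and $|u|$ by $1$, or raises only $|u|$. Deleting is the reverse operation.

ii) Let $j$ minimize $a(u_j^l)$. By construction, the first $a(u^l_j)+M$ letters of $h_l$ are correct, and $|h_l|\le|u^l_j|+M$. So $\phi(h_l)\ge\phi(u_j^l)+M$.

iii) In the first case $|u|=\phi(u)<\phi(h)\le a(h)$, which gives the claim. In the second case every extension of $u$ has score at most $\phi(u)$, so $h$ is not one. The last letter of $u$ lies after its correct prefix, so deleting it leaves $a(u)$ unchanged.
\end{proof}

The adversary sees $\zeta$ and may steer the receiver while a packet is in transit. We account for this as follows. Call an activation of $l$ \emph{unlucky} if there are a player $d$ and a word $u$ with these properties: $u$ is reachable from the current $u^d_l$ by at most $n$ appends and deletions, $|u|\le|h_l|$, and $u$ differs from $h_l[1..|u|]$ but has the same fingerprint.

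\begin{lemma}\label{l:hash}
Under Assumption~\ref{a:adv}, a.s.\ only finitely many activations are unlucky.
\end{lemma}

\begin{proof}
At the $\nu$th activation of $l$ there are at most $N(Q+2)^n$ reachable words. They and $h_l$ are determined before $\zeta$ is drawn. A collision makes $\zeta$ a root of a nonzero polynomial of degree at most $\nu+M$. The activation is therefore unlucky with probability at most $N(Q+2)^n(\nu+M)^{-2}$, which is summable.
\end{proof}

\begin{theorem}\label{th:sim}
Let Assumptions~\ref{a:graph} and~\ref{a:adv} hold. Almost surely on $\{2\eta<c-\delta\}$, Algorithm 2 satisfies, for every $l$,
\[
x_l(k)=x_l^{(r_l(k))}\ \text{ for all large }k,\qquad
\liminf_{k\to\infty}\frac{r_l(k)}k\ge\frac{c-2\eta-\delta}{6n}.
\]
\end{theorem}

\begin{proof}
\textbf{Claim.} If $I=[k,k+n)$ contains no unlucky activation, then
\begin{equation}\label{eq:window}
\Phi(k+n)\ge\Phi(k)+cn-2\chi(I)-4N-2-6\xi(I).
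\end{equation}

\textbf{Proof of the Claim.} Fix $(l,d)$, and write $u=u_l^d$ and $\xi=\xi(I)$. If $\phi(u)\ge\Phi(k)+2n$ at some time in $I$, its final value is at least $\Phi(k)+n$, which suffices. So assume that $\phi(u)<\Phi(k)+2n$ throughout $I$. By Lemma~\ref{l:score}, parts i) and ii),
\begin{equation}\label{eq:ahead}
\phi(h_l(t'))\ge\Phi(k)-n+M>\phi(u(t))\qquad\text{for all }t,t'\in I.
\end{equation}

Let $\tau$ be the first iteration at which the reverse pair $(d,l)$ has a delivery that is genuine for $I$. Put $I_1=[k,\tau]$ and $I_2=I\setminus I_1$. If there is no such $\tau$, put $I_1=I$ and $I_2=\emptyset$.

Since $\Gen^{dl}(I_1)\le1$, inequality \eqref{eq:counts} gives $c|I_1|\le\chi(I_1)+N+1+\xi$. The change of $\phi(u)$ over $I_1$ is thus at least
\begin{equation}\label{eq:first}
-\Del^{ld}(I_1)\ge-c|I_1|-\xi\ge c|I_1|-2\chi(I_1)-2N-2-3\xi.
\end{equation}

The report delivered at $\tau$ is a value that $|u|$ took during $I$. It is within $n$ of $|u(t)|$ for all $t\in I$, and it stays in the list of $l$ until the end of $I$. Now consider a delivery of $(l,d)$ that is genuine for $I_2$. Its packet was built at an activation of $l$ in $I$, not earlier than $\tau$, from a word $h$ that satisfies \eqref{eq:ahead}. The packet contains the entry for the current length $|u|$ whenever $|u|<|h|$. We apply Lemma~\ref{l:score} iii).
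\begin{itemize}
\item If $u$ is a prefix of $W_l$, that entry is present and matches, and the correct letter is appended.
\item Otherwise $u$ is not a prefix of $h$. Since the activation was not unlucky, no entry matches, and the last letter is deleted.
\end{itemize}
In both cases the score rises by $1$. Any other delivery lowers it by at most $1$. By \eqref{eq:excess}, the change over $I_2$ is at least $c|I_2|-2\chi(I_2)-2N-3\xi$. Adding \eqref{eq:first} and minimizing over the pairs proves the Claim.

Now let $\xi_m=\xi([mn,(m+1)n))$ and $z=\sqrt{6n\ln(Nn)}$. By Lemma~\ref{l:relay},
\[
\mathbb E[\xi_m\mid\mathcal M_{mn}]\le z+n\cdot2N^2n^2(Nn)^{-3}\le z+1.
\]
The variable $\xi_m$ is bounded and $\mathcal M_{(m+1)n}$-measurable. The strong law for bounded martingale differences gives $\limsup_m m^{-1}\sum_{m'<m}\xi_{m'}\le z+1$ a.s. By Lemma~\ref{l:hash}, \eqref{eq:window} holds on all but finitely many of these intervals. Summing it and using \eqref{eq:n} and Lemma~\ref{l:score} i), we obtain
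\[
\liminf_{k\to\infty}\Phi(k)/k\ge c-2\eta-\delta>0.
\]
In particular $\phi(h_l)\ge0$ eventually, that is, $a(h_l)\ge|h_l|/2\ge r_lM$. The letters that determine the action are then correct. Finally, $|h_l|\ge\phi(h_l)\ge\Phi$ gives $r_l\ge\Phi/(6n)-1$.
\end{proof}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{a:convex}, \ref{a:graph} and~\ref{a:adv} hold, let $F$ be $L$-Lipschitz, and let $n$ satisfy \eqref{eq:n}. In each of the following cases there is a scheme for which Algorithm 2 has the stated property, a.s. on $\{2\eta<c-\delta\}$.
\begin{enumerate}
\item[i)] If $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ on $\Omega$, with $0<\mu\le L$ known to the players, then
\[
\limsup_{k\to\infty}\frac1k\ln\|x(k)-x^*\|\le-\frac{c-2\eta-\delta}{24\,n}\cdot\frac{\mu^2}{L^2}.
\]
\item[ii)] If $F$ is merely monotone, then $x(k)$ converges to the NE of least norm. The scheme is binary and does not use $L$.
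\end{enumerate}
\end{theorem}

\begin{proof}
Both schemes start from the center $x^{(0)}$ of $\Omega$. We may assume $D=\operatorname{diam}\Omega>0$.

i) The map $\Psi(x)=T_\Omega[x-\mu L^{-2}F(x)]$ fixes $x^*$ and is a contraction with factor $q=\sqrt{1-\mu^2/L^2}$. Put
\[
\rho=\frac{1+q}2,\qquad \Delta_r=\frac{(1-q)D\rho^{r-1}}{\sqrt N},\qquad K=\Big\lceil\frac{2\sqrt N}{1-q}\Big\rceil.
\]
Player $l$ announces the integer $w_l(r)\in[-K,K]$ nearest to $(\Psi_l(x^{(r-1)})-x_l^{(r-1)})/\Delta_r$, with ties broken downward. The actions are $x^{(r)}=T_\Omega[x^{(r-1)}+\Delta_rw(r)]$.

We show by induction that $\|x^{(r)}-x^*\|\le D\rho^r$. If this holds for $r-1$, then $\|\Psi(x^{(r-1)})-x^{(r-1)}\|\le2D\rho^{r-1}\le K\Delta_r$. Each rounding error is therefore at most $\Delta_r/2$, and
\[
\|x^{(r)}-x^*\|\le qD\rho^{r-1}+\sqrt N\Delta_r/2=D\rho^r.
\]
By Theorem~\ref{th:sim}, eventually $|x_l(k)-x_l^*|\le D\rho^{r_l(k)}$ for every $l$. The claim follows from $\ln(1/\rho)\ge(1-q)/2\ge\mu^2/(4L^2)$.

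ii) Put $\alpha_r=r^{-3/4}$, $\beta_r=r^{-1/2}$ and $\epsilon_r=r^{-1/8}$. Player $l$ keeps a private variable, with $v_l^{(0)}=x_l^{(0)}$, and computes
\[
v_l^{(r)}=T_{\Omega_l}\big[v_l^{(r-1)}-\alpha_r\big(F_l(x^{(r-1)})+\epsilon_rv_l^{(r-1)}\big)\big].
\]
It announces $w_l(r)=1$ if $v_l^{(r)}\ge x_l^{(r-1)}$, and $-1$ otherwise. The actions are $x^{(r)}=T_\Omega[x^{(r-1)}+\beta_rw(r)]$.

Since $\alpha_r=o(\beta_r)$, the error $e_r=|v_l^{(r)}-x_l^{(r)}|$ satisfies $e_r\le\max\{e_{r-1}-\beta_r/2,\beta_r\}$ for large $r$. As $\sum\beta_r=\infty$, we have $e_r\le\beta_r$ for some large $r$. This persists, because $\beta_{r-1}\le\frac32\beta_r$.

Let $y_r$ be the unique solution of the variational inequality for the map $x\mapsto F(x)+\epsilon_rx$ on $\Omega$. Add the inequalities for $y_r$ and $y_{r-1}$, and then those for $y_r$ and any NE $x^*$. Monotonicity gives
\[
\|y_r-y_{r-1}\|\le\frac{\epsilon_{r-1}-\epsilon_r}{\epsilon_r}\|y_{r-1}\|=O(1/r),\qquad \|y_r\|\le\|x^*\|.
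\]
Every limit point of $(y_r)$ is an NE, and the set of NE of a continuous monotone map is closed and convex \cite{FP}. So $y_r$ converges to the NE of least norm.

For large $r$ we have $\alpha_r(L+1)^2\le\epsilon_r$. Then $v\mapsto T_\Omega[v-\alpha_r(F(v)+\epsilon_rv)]$ fixes $y_r$ and contracts by the factor $1-\alpha_r\epsilon_r/2$. Using $F(x^{(r-1)})$ in place of $F(v^{(r-1)})$ adds an error $O(\alpha_r\beta_r)$. Hence
\[
\|v^{(r)}-y_r\|\le\big(1-\tfrac12r^{-7/8}\big)\|v^{(r-1)}-y_{r-1}\|+O(1/r),
\]
which forces $v^{(r)}-y_r\to0$. Thus $x^{(r)}$ converges to the NE of least norm, and by Theorem~\ref{th:sim} so does $x(k)$.
\end{proof}

\section{Threshold for a Game With a Partial Interference Digraph}\label{sec:partial}
Let $G_I(V,E_I)$ be an interference digraph: for $l\ne d$, the cost $J_d$ may depend on $x_l$ only if $(l,d)\in E_I$.

\begin{assumption}\label{a:int}
Every player has an in-neighbor in $G_I$.
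\end{assumption}

Only cuts that separate interfering players now matter. Define
\[
c_I=\min\{p(S):\ l\notin S\text{ and }d\in S\text{ for some }(l,d)\in E_I\}.
\]
We adapt Algorithm 1 by serving only the pairs $(l,d)\in E_I$, with flows of value $c_I$. Player $d$ estimates only its in-neighbors in $G_I$. It keeps a relay register only for flows that pass through it.

\begin{theorem}\label{th:partial}
Let Assumptions~\ref{a:convex}, \ref{a:strict}, \ref{a:adv} and~\ref{a:int} hold. The adapted algorithm converges to the NE, a.s. on $\{\eta<c_I/2\}$. Conversely, Theorem~\ref{th:conv} holds with $c_I$ in place of $c$, for a game compatible with $G_I$.
\end{theorem}

\begin{proof}
For the first statement we may assume $c_I>0$. Every cut separating a pair in $E_I$ has capacity at least $c_I$, so the flows exist. Assumption~\ref{a:int} gives $p_i\ge c_I>0$. These are the only properties of the network used in Lemma~\ref{l:relay} and Theorem~\ref{th:est}. Hence $\tilde x_l^d(k)-x_l(k)\to0$ for all $(l,d)\in E_I$, which is all that the proof of Theorem~\ref{th:main} needs. For the converse, choose $S$ and $(l,d)$ attaining $c_I$ in the proof of Theorem~\ref{th:conv}.
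\end{proof}

\begin{remark}
The condition $c_I>0$ says that each interference arc is spanned by a communication path. In \cite{SP}, $G_I$ is strongly connected and $G_C$ lies between $G_I$ and a transitive reduction of it. The relay registers remove both requirements. Relaying through players who do not need the relayed value is also used in \cite{END}. If $G_I$ is strongly connected, then $c_I=c$.
\end{remark}

\section{Algorithms Adapted to an Unknown Communication Digraph}\label{sec:unknown}
The algorithm of \cite{SP} does not need to know $G_C$. In the uniform gossip model of that paper, the threshold is also attained without this knowledge.

\begin{theorem}\label{th:unknown}
Assume uniform gossip. Suppose that each player knows only $N$, its own label and the labels of its in-neighbors in $G_C$. With one extra bit per message, the algorithms can be modified so that Theorems~\ref{th:main} and~\ref{th:rate} remain valid.
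\end{theorem}

\begin{proof}
Each strongly connected digraph $H$ on $V$ determines uniform gossip probabilities, a cut value $c(H)$ and, by a fixed rule, flows $f^{H,ld}$. A player \emph{objects} to $H$ if its in-neighbors in $H$ differ from its true ones. On the incoming arcs of a player who does not object, the probabilities for $H$ are the true ones.

\emph{Tests.} List all triples $(H,l,d)$ with $l\ne d$ and run through the list cyclically, one triple per phase. Player $i$ is in phase $s$ while $s!\le N\nu_k(i)<(s+1)!$. In the test $(H,l,d)$, objecting players always send the bit $1$. The source $l$ sends $0$ unless it objects. All other players relay the bit by rule \eqref{eq:accept} for $f^{H,ld}$.

In a given cycle, $H$ \emph{passes} at $d$ if $d$ does not object and, for every $l\ne d$, a strict majority of the bits delivered in the test $(H,l,d)$ are $0$. At the end of the cycle, $d$ adopts a passing $H$ with the largest $c(H)$ and uses its flows in the main algorithm. Before the first adoption, or if no $H$ passes, it accepts no packets of the main algorithm.

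\emph{Analysis.} Consider a test in which $d$ does not object and one of the following holds:
\begin{enumerate}
\item[(a)] $H=G_C$;
\item[(b)] $c(H)\ge c$ and $l$ objects.
\end{enumerate}
In case (b), fix the marks of all objecting players at $1$. Arcs into these players are then omitted from the sum in \eqref{eq:conserve}. The omitted terms $f^{H,ld}_{ji}(g_j-1)$ are nonpositive, so the conditional mean is at least $c(H)$. Deliveries have probability $c(H)$. Lemma~\ref{l:relay} therefore holds for this test with $c(H)$ in place of $c$. Genuine deliveries carry $0$ in case (a) and $1$ in case (b).

Let $K=(s+1)!$ and let $\epsilon\in(0,1/2)$ be rational. Since $N\nu_k(i)/k\to1$ a.s., for large $s$ all players are in phase $s$ during $I=[\epsilon K,(1-\epsilon)K)$. At most $3\epsilon K$ further iterations belong to phase $s$ of player $d$. By \eqref{eq:tail} and the Borel--Cantelli lemma, $\xi(I)=o(K)$ a.s. By \eqref{eq:excess}, the deliveries genuine for $I$ outnumber all other deliveries of the phase by at least
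\[
\big[c(H)(1-2\epsilon)-2\eta-3\epsilon-o(1)\big]K.
\]
If $\eta<c/2$, this is positive for small $\epsilon$ and large $s$.

Thus, in all late cycles, $G_C$ passes at every player. Any other $H$ has an objecting player, so if $c(H)\ge c$ it passes at no player. After a finite time all players therefore use the flows of $G_C$. The variables $\xi$ defined from these true flows do not depend on which flows the players actually use. The proofs of Theorems~\ref{th:est}, \ref{th:main} and~\ref{th:sim} need the relay rule only on sufficiently late intervals, so they apply unchanged.
\end{proof}

The learning transient in this proof is extremely long. Theorem~\ref{th:unknown} concerns the threshold and the asymptotic rate, and is not a practical way to identify a network.

\section{Examples}\label{sec:ex}
\subsection{Averaging Has Threshold Zero}
Run Algorithm 1 of \cite{SP} on game \eqref{eq:game} with $\theta=0$, starting with all actions and estimates at the NE $0$. In that algorithm the active player averages its estimates with the received ones and takes a gradient step of size $1/\nu$.

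Let the adversary alter each message to $d$ independently with probability $\epsilon>0$, by setting the entry for $x_l$ to $1$. Then $\eta=\epsilon/N$. All estimates of $x_l$ stay in $[0,1]$, and that of player $d$ is at least $1/2$ right after each altered message. The action $x_d$ is the running mean of this estimate over the activations of $d$. Hence $\liminf_kx_d(k)\ge\epsilon/2$ a.s.

\subsection{Thresholds for Uniform Gossip}
If $G_C$ is strongly connected with maximum in-degree $\Delta$, then $1/(N\Delta)\le c\le1/N$. For the directed cycle $c=1/N$. For the complete digraph, $p(S)=|S|(N-|S|)/(N(N-1))$, so again $c=1/N$. In both cases the threshold is $1/(2N)$, which is half of the traffic received by one player.

On the complete digraph this allows the adversary to control permanently any set of fewer than $(N-1)/2$ arcs. A player may then never receive a correct message directly from an opponent, and still track that opponent's action with vanishing error.

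\section{Conclusions}
For continuous strictly monotone game maps, gossip over a digraph can find the exact NE if the corruption density is below half the minimum cut. Without pre-shared secrets, this cannot be guaranteed at half the cut. For strongly monotone Lipschitz maps with known constants, a linear rate is available at any prescribed margin below the threshold. Our proofs do not cover an adversary who knows the future schedule. We also leave open the best dependence of the rate on the network and the margin, and whether packets of constant size suffice for the linear rate.

\end{document}
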